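# SLBRD REVISITED: A SHORT CONVERGENCE PROOF FOR BYZANTINE-RESILIENT DECENTRALIZED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SLBRD is a single-loop method for decentralized stochastic bilevel optimization in the presence of Byzantine agents. We give a short, self-contained proof of its convergence theorem. One variance identity controls both the consensus error and the aggregation error. A moving average, used only in the analysis, then reduces the bilevel dynamics to four applications of one descent lemma. The proof also treats the clipping step and a variance term that the original analysis omits. It tolerates a robustness coefficient $\kappa$ proportional to the spectral gap $1-\lambda$, rather than to its square, and gives the sharper asymptotic error $\mathcal O(\kappa\sigma^2+\kappa\zeta^2/(1-\lambda))$. The printed theorem leaves some conditions and constants implicit. We state them and show by examples why they are needed.

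## 1 INTRODUCTION

Hyperparameter tuning and representation learning over a peer-to-peer network lead to the bilevel problem

$$\min_x\ \Phi(x):=f(x,y^\star(x)),\qquad y^\star(x)=\arg\min_y g(x,y),\tag{1}$$

where $f=\frac1n\sum_i f_i$ and $g=\frac1n\sum_i g_i$ average the objectives of $n$ honest agents. The network may also contain Byzantine agents, whose messages are arbitrary. Anonymous (2026), cited below as [S], introduced SLBRD for this setting. Theorem 1 of [S], its main result, gives the rate $1/\sqrt{nK}$ over $K$ iterations, up to network terms and a persistent Byzantine error.

A proof of this theorem faces three difficulties. *First*, the aggregation error and the disagreement among agents feed each other. *Second*, $x$ and $y$ move on the same time scale, so a Lipschitz bound on the motion of $y^\star(x)$ passes the noise of $x$ into the tracking error at order one. This contribution is lost in [S, (36)], where $\mathbb E\|\bar D_x^k\|^2$ from Lemmas 5–6 becomes $\mathbb E\|\mathbb E(\bar D_x^k)\|^2$. *Third*, each agent clips an auxiliary variable, which can push the network average away from its target. The update analyzed in [S, (23)] omits this step.

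Table 1 compares the two analyses. Our contributions are the following.

- We bound the aggregation error by $\kappa$ times the variance that mixing removes. This quantity telescopes, so a single recursion controls the network for all three variables.
- We measure tracking errors at a virtual moving average of $x$. All remaining estimates become instances of the usual descent lemma for stochastic gradient methods. No joint Lyapunov function has to be tuned.
- We handle clipping by a half-space argument, so the result applies to the algorithm as it is run.

**Table 1:** Two analyses of SLBRD. Here $\sigma^2$ measures noise and $\zeta^2$ measures heterogeneity. The last two entries for [S] come from its proof of Lemma 10 and its constants (49).

| Analysis | Lemmas | Consensus recursions | Clipping | Admissible $\kappa$ | Asymptotic error |
|---|---|---|---|---|---|
| [S] | 11 | 4 | ✗ | $\mathcal O((1-\lambda)^2)$ | $\kappa(\sigma^2+\zeta^2)/(1-\lambda)^2$ |
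| This paper | 4 | 1 | ✓ | $(1-\lambda)/16$ | $\kappa\sigma^2+\kappa\zeta^2/(1-\lambda)$ |

### 1.1 Related Work

**Single-loop bilevel optimization.** SLBRD builds on SOBA (Dagréou et al., 2022). The second difficulty above has been addressed by assuming smooth solution maps (Dagréou et al., 2022; Shen & Chen, 2022) or by adding a moving average to the algorithm (Chen et al., 2024; Kong et al., 2025). Huang et al. (2024) need neither in the single-agent case. They use an auxiliary recursion for each terminal time and control weighted distances to all past iterates. Closest to our argument is Chandak (2025), who subtracts an averaged noise sequence from the slow iterate when analyzing contractive stochastic approximation. Our virtual sequence is a variant of that idea. Projection of the auxiliary variable appears in Dong et al. (2025) and Zhang et al. (2023).

**Byzantine-resilient optimization.** The robustness criterion below is a weighted form of that of Allouah et al. (2023). Wu et al. (2023) analyze robust decentralized stochastic gradient descent, and Li et al. (2026) treat bilevel problems with a server. Gaucher et al. (2025) obtain a breakdown threshold linear in the algebraic connectivity by weighing adversarial error against the contraction of gossip. Our Lemma 2 follows the same principle for a different criterion, combined with a standard consensus recursion (Koloskova et al., 2020). We know of no analysis of SLBRD other than [S].

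## 2 PRELIMINARIES

**Problem statement.** We index the honest agents by $1,\dots,n$; their number is written $n_h$ in [S]. All sums and averages run over these agents. The goal is to make $\nabla\Phi$ small at their average iterate $\bar x^k$.

**Assumption 1 (Mixing matrix).** *The matrix $W=[w_{ij}]$ of the honest graph is nonnegative, symmetric and doubly stochastic. Its norm on $\mathbf 1^\perp$ is $\lambda<1$.*

**Definition 1 (Robust aggregation).** *A rule $\mathcal A$ is robust with coefficient $\kappa$ if, for all honest inputs $u_j$ and all Byzantine messages, its output $\mathcal A_i$ at agent $i$ satisfies*

$$\|\mathcal A_i-(W\mathbf u)_i\|^2\le\kappa\sum_jw_{ij}\|u_j-(W\mathbf u)_i\|^2,\qquad (W\mathbf u)_i:=\sum_jw_{ij}u_j .$$

This is the $(\delta,\kappa)$-robustness of [S]. The Byzantine fraction $\delta$ enters only through $\kappa$.

## 3 METHODOLOGY

### 3.1 Hypergradient Estimation

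For $v=(x,y,z)$, define the local direction

$$h_i(v):=\big(\nabla_xf_i+\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla_yf_i+\nabla^2_{yy}g_i\,z\big),$$

with derivatives taken at $(x,y)$. Let $h=(h_x,h_y,h_z):=\frac1n\sum_ih_i$. Put $z^\star(x):=-[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^\star(x))$, and $v^\star(x):=(x,y^\star(x),z^\star(x))$. Implicit differentiation of $\nabla_yg(x,y^\star(x))=0$ gives

$$h(v^\star(x))=(\nabla\Phi(x),0,0).\tag{2}$$

### 3.2 The Algorithm

Agent $i$ holds $v_i^k=(x_i^k,y_i^k,z_i^k)$. Let $\Lambda$ multiply the three blocks by the step sizes $\eta_x,\eta_y,\eta_z$.

> **Algorithm 1** SLBRD [S]. Start from any points with $\|z_i^0\|\le\rho$. At iteration $k$, each honest agent $i$ does the following.
> 1. Form an estimate $D_i^k$ of $h_i(v_i^k)$ from stochastic derivatives.
> 2. Send $u_i^k=v_i^k-\Lambda D_i^k$ to its neighbors.
> 3. Apply $\mathcal A$ to each of the three blocks.
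> 4. Clip the $z$-block to the ball $\|z\|\le\rho$, and call the result $v_i^{k+1}$.

## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions

We keep the assumptions of [S].

**Assumption 2 (Smoothness).** *The maps $\nabla f_i,\nabla g_i,\nabla^2g_i$ are $L$-Lipschitz, and $\|\nabla_yf_i(x,y^\star(x))\|\le L_f$ for all $x$.*

**Assumption 3 (Strong convexity).** *Each $g_i(x,\cdot)$ is $\mu$-strongly convex.*

**Assumption 4 (Noise).** *The stochastic derivatives are unbiased and have variance at most $\sigma^2$. Samples are independent across agents and independent of the past.*

**Assumption 5 (Dissimilarity).** *At every point, the mean squared deviation from the honest average is at most $\zeta_f^2$ for $\nabla_xf_i$ and $\nabla_yf_i$. It is at most $\zeta_g^2$ for $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$.*

Write $\zeta^2:=\zeta_f^2+\zeta_g^2$. We also make three conditions explicit:

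$$\inf\Phi>-\infty,\qquad \kappa\le\frac{1-\lambda}{16},\qquad m:=\rho-\sup_x\|z^\star(x)\|>0.\tag{3}$$

The first is used in [S, (47)]. The second is weaker than the condition in the proof of [S, Lemma 10]. The third holds for every $\rho>L_f/\mu$. Its non-strict form is used in [S, (105)], and Appendix C shows that strictness is needed for linear speedup.

The *problem constants* are $L,\mu,\rho,m$ and an upper bound on $\sigma+\zeta$. The initial error is

$$I:=\Phi(\bar x^0)-\inf\Phi+\frac1n\sum_i\|v_i^0-v^\star(\bar x^0)\|^2 .$$

### 4.2 Convergence Results

**Theorem 1 (Convergence of SLBRD).** *Let Assumptions 1–5 and (3) hold, with $\mathcal A$ as in Definition 1. There are $c_*\ge1$ and $c_0\in(0,1)$, depending only on the problem constants, with the following property. Fix $c_y,c_z\ge c_*$, and let $\eta_x=\eta$, $\eta_y=c_y\eta$ and $\eta_z=c_z\eta$ be at most $c_0(1-\lambda)$. Then, for all $K\ge1$,*

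$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(\bar x^k)\|^2\le C\left[\frac{1+I}{\eta K}+\frac{\eta\sigma^2}{n}+\Big(\frac{\eta^2}{1-\lambda}+\kappa\Big)\Big(\sigma^2+\frac{\zeta^2}{1-\lambda}\Big)\right],\tag{4}$$

*where $C$ depends only on the problem constants and $c_y,c_z$. For $\eta=\Theta(\sqrt{n/K})$, the bound is*

$$\underbrace{\mathcal O\Big(\frac1{\sqrt{nK}}\Big)}_{\text{leading term}}+\underbrace{\mathcal O\Big(\frac{n\sigma^2}{K(1-\lambda)}+\frac{n\zeta^2}{K(1-\lambda)^2}\Big)}_{\text{network terms}}+\underbrace{\mathcal O\Big(\kappa\sigma^2+\frac{\kappa\zeta^2}{1-\lambda}\Big)}_{\text{asymptotic error}}.\tag{5}$$

**Remark 1 (Relation to the printed theorem).** Bound (5) gives [S, Theorem 1] without its two Byzantine-induced terms of order $1/K$. Two points in the printed statement need care.

- It prescribes $\eta=\Theta(1/\sqrt{nK})$. Inequality (4) covers this choice and yields (5) with the leading term multiplied by $n$, as does [S, (51)]. Linear speedup requires $\eta=\Theta(\sqrt{n/K})$, the scaling that takes [S, (51)] to [S, (52)].
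- It writes the asymptotic error as $\mathcal O(\kappa(\sigma^2+\zeta^2))$. The constants hidden there, $a_6$ and $a_7$ in [S, (49)], grow like $(1-\lambda)^{-2}$. We remove this factor from the noise term and reduce it to $(1-\lambda)^{-1}$ in the heterogeneity term.

Appendix C shows that the factor $n$ and the remaining factor $(1-\lambda)^{-1}$ are both unavoidable.

**Corollary 1 (Transient time).** *The step size $\eta=\Theta(\sqrt{n/K})$ is admissible, and the leading term of (5) dominates the network terms, once $K$ exceeds*

$$\mathcal O\left(\max\left\{\frac{n^3}{(1-\lambda)^2},\ \frac{n^3\zeta^4}{(1-\lambda)^4}\right\}\right).$$

This follows by comparing each network term with $1/\sqrt{nK}$. Admissibility only needs $K$ of order $n/(1-\lambda)^2$. The additional term $\delta^2n^3/(1-\lambda)^4$ of [S, Corollary 1] does not arise.

## 5 CONCLUSION

The convergence of SLBRD follows from one network recursion, one descent lemma and a geometric estimate for clipping. The argument also gives the correct dependence on the spectral gap, both in the admissible range of $\kappa$ and in the heterogeneity part of the asymptotic error. The separate theorem of [S] on the momentum variant SLBRD-M is not treated here.

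---

# Appendix

## A NOTATIONS AND TECHNICAL LEMMAS

**Notation convention.** A bold letter denotes a family $\mathbf a=(a_i)_{i\le n}$. We use the normalized norm $\|\mathbf a\|^2:=\frac1n\sum_i\|a_i\|^2$, the mean $\bar a$, and the deviation $\mathbf a^\perp:=(a_i-\bar a)_i$. Thus $\|\mathbf a\|^2=\|\bar a\|^2+\|\mathbf a^\perp\|^2$.

We often drop the index $k$ and write $+$ for $k+1$. The expectation $\mathbb E_k$ conditions on the *past*, meaning everything before the samples of iteration $k$ are drawn. The adversary may see those samples. All second moments are finite by induction, since the updates have linear growth.

We write $a\lesssim b$ for $a\le Cb$, and $O(b)$ for a vector of norm at most $Cb$. Unless stated otherwise, $C$ depends only on the problem constants, and not on $c_y,c_z$.

**Auxiliary shorthand.** Set

$$p:=1-\lambda,\qquad\gamma:=\max\{\eta_y,\eta_z\},\qquad\Gamma:=\sigma^2+\zeta^2/p,\qquad S_k:=\mathbb E\|(\mathbf v^k)^\perp\|^2 .$$

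For a random sequence $a^k$, let $[a]:=\frac1K\sum_{k<K}\mathbb E\|a^k\|^2$. The sampling noise is $N_i:=D_i-h_i(v_i)$.

**Lemma 1 (Regularity).** *On $\{\|z\|\le\rho\}$, each $h_i$ is $C$-Lipschitz and $\frac1n\sum_i\|h_i-h\|^2\lesssim\zeta^2$. Given the past, the $N_i$ are independent and centered, with $\mathbb E_k\|N_i\|^2\lesssim\sigma^2$. The maps $v^\star$ and $\nabla\Phi$ are $C$-Lipschitz.*

*Proof.* The claims on $h_i$ and $N_i$ follow from Assumptions 2, 4 and 5, because $\|z\|\le\rho$ and $\|\nabla^2g_i\|\le L$. Strong convexity and (2) give

$$\begin{aligned}\mu\|y^\star(x)-y^\star(x')\|&\le\|\nabla_yg(x,y^\star(x'))-\nabla_yg(x',y^\star(x'))\|\lesssim\|x-x'\|,\\ \mu\|z^\star(x)-z^\star(x')\|&\le\|h_z(x,y^\star(x),z^\star(x'))-h_z(v^\star(x'))\|\lesssim\|x-x'\|.\end{aligned}$$

Finally, $\nabla\Phi=h_x\circ v^\star$. ∎

## B CONVERGENCE ANALYSIS: PROOF OF THEOREM 1

### B.1 Proof Outline

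Let $e_i:=\mathcal A_i-(W\mathbf u)_i$ be the aggregation error, and let $q_i$ be the vector removed by clipping. One iteration reads

$$\mathbf v^+=W(\mathbf v-\Lambda\mathbf D)+\mathbf e-(0,0,\mathbf q).$$

Collect the network effects in the scalar $\omega:=\|\mathbf v^\perp\|+\|\mathbf e\|/\eta+\gamma(\sigma+\zeta)$. Since $\eta$ is the smallest step size, averaging and Lemma 1 give

$$\bar v^+=\bar v-\Lambda\big(h(\bar v)+\bar N+O(\omega)\big)-(0,0,\bar q).\tag{6}$$

The three lemmas below are proved in Appendix B.3.

**Consensus and aggregation error.** The variance removed by exact mixing is $d:=\|\mathbf u\|^2-\|W\mathbf u\|^2\ge0$. It controls $\omega$ without reference to the bilevel structure.

**Lemma 2.** *If $c_0$ is small enough, then*

$$\|\mathbf e\|^2\le\kappa d,\qquad S_{k+1}+\tfrac14\mathbb Ed^k\le(1-p/8)S_k+C\gamma^2\Gamma.\tag{7}$$

*Consequently, $[\omega]\lesssim(1/p+\kappa/\eta^2)(\gamma^2\Gamma+S_0/K)$.*

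**Descent lemma.** Let $a^k$ be determined by the past, and let $b^k\ge0$. Call a sequence $\xi^k$ *$(a,b)$-benign* if, at every iteration,

$$-\mathbb E\langle a,\xi\rangle\lesssim\mathbb E(\|a\|\,b),\qquad\mathbb E\|\xi\|^2\lesssim\mathbb E\|a\|^2+\mathbb Eb^2+\sigma^2/n.$$

Any $O(b)$ term is benign. So is a block of $\bar N$, by Lemma 1, and so is the sum of two benign terms. The next lemma is the standard descent argument, as in Ghadimi & Lan (2013), with a bias term.

**Lemma 3.** *Suppose that $V^k\ge0$ and*

$$V^+\le V+\langle a,\Delta\rangle+C\|\Delta\|^2,\qquad\Delta=-t(P+\xi),$$

*where $\|a\|^2\lesssim\langle a,P\rangle$, $\|P\|\lesssim\|a\|$, and $\xi$ is $(a,b)$-benign. If $t>0$ is below a sufficiently small constant, then*

$$[a]\lesssim\frac{V^0}{tK}+\frac{t\sigma^2}n+[b].$$

**Clipping.** The last term of (6) is also benign.

**Lemma 4.** *Let $\hat x$ be determined by the past, and put $r=(r_x,r_y,r_z):=\bar v-v^\star(\hat x)$. Then $\bar q/\eta_z$ is $(r_z,b)$-benign for $b=\omega+\|r_x\|+\|r_y\|+\gamma\|r_z\|$.*

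### B.2 Proof of Theorem 1

Let $c_*=1/\varepsilon$, where $\varepsilon\in(0,1]$ is chosen below. Then $\alpha:=\eta/\varepsilon\le\min\{\eta_y,\eta_z\}$. Define the virtual moving average and the tracking error by

$$\hat x^0=\bar x^0,\qquad\hat x^+=\hat x+\alpha(\bar x-\hat x),\qquad r:=\bar v-v^\star(\hat x).$$

The increment $\hat x^+-\hat x=\alpha r_x$ contains no fresh noise. Write $G:=\nabla\Phi(\bar x)$. By Lemma 1 and (2),

$$v^\star(\hat x^+)-v^\star(\hat x)=O(\alpha\|r_x\|),\qquad h_x(\bar v)=G+O(\|r\|).$$

Also $h_z(\hat x,y^\star(\hat x),\bar z)=Hr_z$, where $H:=\nabla^2_{yy}g(\hat x,y^\star(\hat x))$. Hence (6) yields

$$\begin{aligned}
r_x^+-r_x&=-\alpha\,\big(r_x+\varepsilon\bar N_x+O(\omega+\varepsilon\|G\|+\varepsilon\|r\|)\big),\\
r_y^+-r_y&=-\eta_y\big(\nabla_yg(\hat x,\bar y)+\bar N_y+O(\omega+\|r_x\|)\big),\\
r_z^+-r_z&=-\eta_z\big(Hr_z+\bar N_z+\bar q/\eta_z+O(\omega+\|r_x\|+\|r_y\|)\big),\\
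\bar x^+-\bar x&=-\eta\,\big(G+\bar N_x+O(\omega+\|r\|)\big).
\end{aligned}$$

Apply Lemma 3 to each line, with $P$ the first term in the parentheses. In the first three lines take $a=r_x,r_y,r_z$ and $V=\frac12\|a\|^2$. The conditions on $P$ hold by smoothness and strong convexity, and Lemma 4 covers $\bar q$. In the last line take $a=G$ and $V=\Phi(\bar x)-\inf\Phi$. With $B:=I/(\eta K)+\gamma\sigma^2/n+[\omega]$, we obtain

$$\begin{aligned}
[r_x]&\lesssim B+\varepsilon^2([G]+[r]),&\qquad[r_y]&\lesssim B+[r_x],\\
[r_z]&\lesssim B+[r_x]+[r_y]+\gamma^2[r_z],&\qquad[G]&\lesssim B+[r].
\end{aligned}$$

Substitution gives $[r]\le CB+C(\varepsilon^2+\gamma^2)[r]$, where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ and $c_0$ so that the last coefficient is at most $\frac12$. Then $[r]\lesssim B$, and so $[G]\lesssim B$.

From now on constants may depend on $c_y,c_z$, so $\gamma\lesssim\eta$. Insert the bound on $[\omega]$ from Lemma 2. Since $\eta,\kappa\le p$, we have $1/p+\kappa/\eta^2\le2p/\eta^2$, and therefore

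$$\sum_{k<K}\mathbb E\|G^k\|^2\lesssim\frac I\eta+K\left(\frac{\eta\sigma^2}n+\Big(\frac{\eta^2}p+\kappa\Big)\Gamma\right)+\frac{pS_0}{\eta^2}.\tag{8}$$

If the agents start from a common point, then $S_0=0$ and (4) is proved.

**Unequal initial points.** In general we apply (8) after the initial disagreement has decayed. Let $J:=1+I$ and $\psi:=1-p/8$. Let $T$ be the least integer with $\psi^T\le\eta/p$. Then $T\le1+(8/p)\log(p/\eta)\lesssim1/\eta$ and $\psi^{-T}\lesssim p/\eta$.

Multiply the recursion in (7) by $\psi^{-k-1}$ and telescope. Using $S_0\le I$ and $\eta\Gamma\lesssim1$, we get

$$S_k\lesssim J,\qquad S_T\lesssim J\eta/p,\qquad\sum_{k<T}\psi^{-k-1}\mathbb Ed^k\lesssim J.$$

The Cauchy–Schwarz inequality then gives $\sum_{k<T}(\mathbb E\|\mathbf e^k\|^2)^{1/2}\lesssim\sqrt{\kappa J/p}\le\sqrt J$.

Let $M_k^2:=\mathbb E\|\bar x^k-\bar x^0\|^2+\mathbb E\|\bar y^k-y^\star(\bar x^0)\|^2$. Since $\Phi$ is smooth and bounded below, $\|h(v^\star(\bar x^0))\|^2=\|G^0\|^2\lesssim I$. The averaged $x$- and $y$-updates and Lemma 1 therefore give

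$$M_{k+1}\le(1+C\eta)M_k+C\eta\sqrt J+(\mathbb E\|\mathbf e^k\|^2)^{1/2}.$$

As $\eta T\lesssim1$, it follows that $M_k^2\lesssim J$ for $k\le T$. Thus the first $T$ iterations contribute $\lesssim J/\eta$ to the left side of (8). Moreover, the quantity $I$ evaluated at time $T$ has expectation $\lesssim J$.

If $K>T$, apply (8) conditionally from time $T$ and take expectations. Its last term becomes $pS_T/\eta^2\lesssim J/\eta$. This proves (4). ∎

### B.3 Proof of Supporting Lemmas

#### B.3.1 Proof of Lemma 2

The right side of Definition 1 equals $\kappa\big(\sum_jw_{ij}\|u_j\|^2-\|(W\mathbf u)_i\|^2\big)$. Summing over the three blocks and averaging over $i$ gives $\|\mathbf e\|^2\le\kappa d$.

Mixing preserves the mean, so $d=\|\mathbf u^\perp\|^2-\|W\mathbf u^\perp\|^2\ge(1-\lambda^2)\|\mathbf u^\perp\|^2$. In particular,

$$d\ge p\|\mathbf u^\perp\|^2,\qquad\|W\mathbf u^\perp\|^2\le\frac{\lambda^2d}{1-\lambda^2}\le\frac d{2p}.$$

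Clipping is 1-Lipschitz, so it cannot increase $\|\mathbf a^\perp\|^2=\frac1{2n^2}\sum_{i,j}\|a_i-a_j\|^2$. Using $\kappa\le p/16$, we find

$$\|(\mathbf v^+)^\perp\|^2\le\big(\|W\mathbf u^\perp\|+\|\mathbf e\|\big)^2\le\|\mathbf u^\perp\|^2-\big(1-\sqrt{2\kappa/p}-\kappa\big)d\le\|\mathbf u^\perp\|^2-\frac d2 .$$

Hence $\|(\mathbf v^+)^\perp\|^2+d/4\le(1-p/4)\|\mathbf u^\perp\|^2$.

By Lemma 1, the deviation of $(h_i(v_i))_i$ has norm $\lesssim\|\mathbf v^\perp\|+\zeta$. Young's inequality and $\gamma\le c_0p$ then give

$$\mathbb E_k\|\mathbf u^\perp\|^2\le\big((1+C\gamma)\|\mathbf v^\perp\|+C\gamma\zeta\big)^2+C\gamma^2\sigma^2\le(1+p/8)\|\mathbf v^\perp\|^2+C\gamma^2\Gamma .$$

This proves (7). Summing (7) yields $\sum_{k<K}(pS_k+\mathbb Ed^k)\lesssim S_0+K\gamma^2\Gamma$, and the bound on $[\omega]$ follows. ∎

#### B.3.2 Proof of Lemma 3

For some constant $c>0$, the hypotheses give

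$$\mathbb EV^+-\mathbb EV\le-ct\,\mathbb E\|a\|^2+Ct\,\mathbb E(\|a\|b)+Ct^2\big(\mathbb E\|a\|^2+\mathbb Eb^2+\sigma^2/n\big).$$

For small $t$, Young's inequality bounds the right side by $-\frac{ct}2\mathbb E\|a\|^2+Ct\,\mathbb Eb^2+Ct^2\sigma^2/n$. Sum over $k<K$ and use $V^K\ge0$. ∎

#### B.3.3 Proof of Lemma 4

The idea is that clipping can push in a harmful direction only when some agent lands at distance more than $m$ from $\bar z$, up to the aggregation error.

Write $t=\eta_z$ and $z^\star=z^\star(\hat x)$. In this proof $D_j$ and $e_i$ denote $z$-blocks. For a point $o$ determined by the past, define

$$\theta_j(o):=\Big(\|D_j\|-\tfrac1t\big(m-\|z_j-o\|\big)_+\Big)_+ .$$

*Reduction to independent terms.* Suppose $q_i\ne0$ and let $\nu:=q_i/\|q_i\|$. The vector being clipped is $(\rho+\|q_i\|)\nu$, so

$$\|q_i\|=\sum_jw_{ij}\big(\langle\nu,z_j-tD_j\rangle-\rho\big)+\langle\nu,e_i\rangle .$$

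If $\langle\nu,o\rangle\le\rho-m$, then $\langle\nu,z_j\rangle-\rho\le\min\{0,\|z_j-o\|-m\}$. Therefore

$$\|q_i\|\le t\sum_jw_{ij}\theta_j(o)+\|e_i\|.$$

The condition on $o$ always holds for $o=z^\star$. It also holds for $o=\bar z=z^\star+r_z$ whenever $\langle q_i,r_z\rangle<0$. Averaging over $i$ gives

$$\|\bar q/t\|\le\bar\theta(z^\star)+\omega,\qquad-\langle r_z,\bar q/t\rangle\le\|r_z\|\big(\bar\theta(\bar z)+\omega\big).$$

Both inequalities in the definition of a benign sequence will follow once we show that

$$\operatorname{Var}_k\bar\theta(o)\lesssim\sigma^2/n,\qquad\mathbb E_k\bar\theta(o)\lesssim\|\bar z-o\|+b.\tag{9}$$

*Variance.* The $\theta_j(o)$ are 1-Lipschitz functions of the conditionally independent vectors $D_j$. Each has conditional variance $\lesssim\sigma^2$, which gives the first bound.

*Mean.* We have $\theta_j(o)\le\|D_j\|$, and $\theta_j(o)=0$ unless $\|z_j-o\|+t\|D_j\|>m$. With $A^2:=\mathbb E_k\|\mathbf D\|^2$, the Cauchy–Schwarz inequality gives

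$$\mathbb E_k\bar\theta(o)\le A\min\Big\{1,\ \frac{\|\bar z-o\|+\|\mathbf z^\perp\|+tA}{m}\Big\}.$$

Let $\beta:=\|\mathbf v^\perp\|+\|r_x\|+\|r_y\|\le b$. Since $h_z(v^\star(\hat x))=0$ and $\|r_z\|\le2\rho$, Lemma 1 yields

$$A\lesssim\beta+\|r_z\|+\sigma+\zeta\lesssim\beta+1.$$

The first of these inequalities also shows that $tA\lesssim b$. If $\beta\ge1$, use the first entry of the minimum together with $A\lesssim\beta$. Otherwise use the second entry together with $A\lesssim1$. In both cases (9) follows. ∎

## C SHARPNESS OF THE CONDITIONS

The following scalar examples are not used in the proof. They concern the whole class of rules allowed by Definition 1, rather than any particular practical aggregator.

**Step size.** Take $f_i=x^2/2$, $g_i=y^2/2$, $\sigma=\kappa=0$ and $x_i^0=1$. The left side of (4) is $\frac1K\sum_{k<K}(1-\eta)^{2k}$. For $\eta=1/\sqrt{nK}$ and $K\to\infty$, this is asymptotic to $\frac12\sqrt{n/K}$.

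**Asymptotic error.** Take two agents with $w_{12}=(1-\lambda)/2$, $f_{1,2}=(x\mp\zeta)^2/2$, $g_i=y^2/2$ and $\sigma=0$, all started at zero. Then $\nabla\Phi(x)=x$. Write $x_{1,2}=\bar x\pm\ell$. The messages are $(1-\eta)\bar x\pm s$, where $s=(1-\eta)\ell+\eta\zeta$.

Definition 1 permits an error $\chi s$ at each agent, where $\chi:=\sqrt{\kappa(1-\lambda^2)}$. If both errors equal $+\chi s$, then

$$\ell^+=\lambda s,\qquad\bar x^+=(1-\eta)\bar x+\chi s.$$

The fixed point has $\bar x=\chi\zeta/(1-\lambda+\lambda\eta)$. As $\eta\to0$ with $\eta K\to\infty$, the left side of (4) therefore tends to $\kappa\zeta^2(1+\lambda)/(1-\lambda)$.

**Range of $\kappa$.** In the same example, let only the agent with the larger value incur the error $+\chi s$. Then

$$\ell^+=(\lambda+\chi/2)s,\qquad\bar x^+=(1-\eta)\bar x+\chi s/2.$$

If $\kappa>4(1-\lambda)$, then $\lambda+\chi/2>1$. For $\zeta>0$ and all small $\eta$, the average $\bar x^k$ diverges exponentially.

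**Clipping margin.** Take a ring with weights $1/3$ and $\kappa=0$. Let $f_i=x^2/2+x-y$, $g_i=(y-x)^2/2$ and $\rho=1$. Then $\Phi(x)=x^2/2$ and $z^\star=1$, so $m=0$. Start every agent at $(0,0,1)$ and put $t=\eta_z\ge\eta$.

Add to $\nabla_yf_i$ a noise $\xi_i$ equal to $\sqrt t$ with probability $1-t$, and to $-(1-t)/\sqrt t$ otherwise. It is centered and has variance at most one. The gaps $s_i:=1-z_i$ stay in $[0,\sqrt t]$ and satisfy $\mathbf s^+=\big(W((1-t)\mathbf s+t\boldsymbol\xi)\big)_+$. The three noises seen by an agent are all positive with probability $(1-t)^3$, so

$$\mathbb E\bar s^+\ge(1-t)^3\big((1-t)\mathbb E\bar s+t^{3/2}\big),\qquad\mathbb E\bar x^+=(1-\eta)\mathbb E\bar x-\eta\,\mathbb E\bar s .$$

For small $t$, it follows that $|\mathbb E\bar x^k|\ge c\sqrt t$ after $\mathcal O(1/\eta)$ iterations, with an absolute constant $c>0$. For $\eta=\sqrt{n/K}$ and $K\to\infty$, the left side of (4) is thus $\Omega(\sqrt{n/K})$. No bound of the form (5) can hold uniformly when $m=0$.
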